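# On the oracle property of the empirical conditional copula: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate affects the margins of a random pair but not its copula, that copula can be estimated at the parametric rate, even though the conditional margins cannot. F. Portier and J. Segers [Journal of Multivariate Analysis 166:160–181, 2018] proved this by showing that the empirical conditional copula is asymptotically equivalent to an oracle that knows the margins. We give a short, elementary proof of their theorem. Each level curve of an estimated margin is replaced by its average height. Up to a negligible error, estimating the margins then amounts to a monotone change of scale on each axis, to which ranks are insensitive. The equivalence requires no expansion of quantile processes, no functional delta method and no theory of Donsker classes. We also give a short verification of the conditions for the smoothed local linear estimator.

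**Keywords:** Bernstein's inequality; Empirical copula process; Local linear estimator; Ranks; Simplifying assumption; Weak convergence.

## 1 Introduction

Consider two responses $Y_1,Y_2$ and a covariate $X$, with continuous conditional distribution functions $F_j(y|x)=\Pr(Y_j\le y\mid X=x)$. Each variable $U_j=F_j(Y_j|X)$ is uniform on $(0,1)$ and independent of $X$. The *simplifying assumption*, familiar from pair-copula constructions (Aas et al., 2009), asks that the pair $(U_1,U_2)$ be independent of $X$ too. Its distribution function, $C$, is then the conditional copula at every value of the covariate.

An oracle would estimate $C$ by the empirical copula of the pairs $(U_{i1},U_{i2})$ in a sample of size $n$. A statistician must first replace $F_j$ by an estimator $\hat F_{n,j}$, whose error is typically of larger order than $n^{-1/2}$. Some errors, however, do no harm.

*Example 1.1.* Let $\hat F_{n,j}(y|x)=\psi_j\{F_j(y|x)\}$, where $\psi_j$ is strictly increasing and does not depend on $x$. The estimated and true transforms have the same ranks. The statistician and the oracle therefore obtain the same empirical copula, however far $\psi_j$ is from the identity.

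Hobæk Haff and Segers (2015) conjectured that the parametric rate is attainable with nonparametric margins. Gijbels et al. (2015) obtained it under high-level conditions, which they verified in location-scale models. The main theorem of Portier and Segers (2018), their Theorem 2.1, gives equivalence with the oracle for estimators that converge faster than $n^{-1/4}$ and have smooth quantile curves. Their Theorem 3.1 shows that a smoothed local linear estimator qualifies.

Their proof of the main theorem uses the Donsker property of smooth subgraphs, two applications of a theorem of van der Vaart and Wellner (2007), Vervaat's lemma, and a succession of rates for the empirical margins and their inverses. A second route goes through the Hadamard differentiability of the copula mapping (Bücher and Volgushev, 2013; Neumeyer et al., 2019). Neumeyer and Omelka (2023) generalized that property so as to reach slowly converging margins. On both routes, the estimation error produces a linear term that may exceed $n^{-1/2}$ and must be shown to cancel.

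We offer two simplifications.

1. We prove the main theorem by showing that every admissible estimator behaves like the one in Example 1.1, up to $o_{\mathbb P}(n^{-1/2})$. The change of scale is an average over the covariate. With this choice there is no linear term to cancel, and a counting argument finishes the proof.
2. We verify the conditions for the smoothed local linear estimator without Talagrand's inequality, VC classes, or convergence rates for second derivatives.

Both statements are due to Portier and Segers, and both are proved in full. Section 2 presents the main theorem. Section 3 treats the local linear estimator and compares our arguments with earlier ones. The proofs are in the appendices.

## 2 The empirical conditional copula

We fix the notation in Section 2.1 and state the main theorem in Section 2.2.

### 2.1 Set-up and notation

Let $(X_i,Y_{i1},Y_{i2})$, $i=1,\dots,n$, be independent copies of $(X,Y_1,Y_2)$. Write $f_X$ for the density of $X$, $S_X=\{f_X>0\}$, and $f_j(\cdot|x)$ for the density of $F_j(\cdot|x)$. The simplifying assumption reads
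$$
(U_1,U_2)\text{ is independent of }X. \tag{2.1}
$$
Put $U_{ij}=F_j(Y_{ij}|X_i)$ and $\hat U_{ij}=\hat F_{n,j}(Y_{ij}|X_i)$, where $\hat F_{n,j}$ may depend on the whole sample. Let $G_{n,j}$ and $\hat G_{n,j}$ be the empirical distribution functions of $(U_{ij})_{i\le n}$ and $(\hat U_{ij})_{i\le n}$. With $F^-(u)=\inf\{y:F(y)\ge u\}$, the estimator and the oracle are
$$
\begin{aligned}
\hat C_n(\mathbf u)&=\frac1n\sum_{i=1}^n\mathbb 1\{\hat U_{i1}\le \hat G_{n,1}^-(u_1),\ \hat U_{i2}\le \hat G_{n,2}^-(u_2)\},\\
\hat C_n^{(or)}(\mathbf u)&=\frac1n\sum_{i=1}^n\mathbb 1\{U_{i1}\le G_{n,1}^-(u_1),\ U_{i2}\le G_{n,2}^-(u_2)\}.
\end{aligned}
$$
For $\delta\in(0,1]$, the class $\mathcal C_{k+\delta,M}(S)$ consists of the functions on $S$ whose derivatives of orders $0,\dots,k$ are bounded by $M$ and $\delta$-Hölder with constant $M$. Finally, let $I_{j,\gamma}(x)=[F_j^-(\gamma|x),F_j^-(1-\gamma|x)]$. Probabilities are outer probabilities where necessary.

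### 2.2 Asymptotic equivalence and normality

We keep the labels of Portier and Segers (2018): G for conditions on the law and H for conditions on the estimators. Each is imposed for $j\in\{1,2\}$ and all $\gamma\in(0,1/2)$.

**(G1)** The triple $(X,Y_1,Y_2)$ has a density and $S_X$ is a bounded open interval. For some $M,\delta,b>0$, we have $F_j\in\mathcal C_{3+\delta,M}(\mathbb R\times S_X)$, $f_X\in\mathcal C_{2,M}(S_X)$ and $f_X\ge b$ on $S_X$. For some $b_\gamma>0$, we have $f_j(y|x)\ge b_\gamma$ whenever $x\in S_X$ and $y\in I_{j,\gamma}(x)$.

**(G2)** On $(0,1)^2$, the copula has continuous partial derivatives $\dot C_k$ and $\ddot C_{kl}$, and $|\ddot C_{kl}(\mathbf u)|\le\kappa\{u_k(1-u_k)u_l(1-u_l)\}^{-1/2}$ for some $\kappa>0$.

**(H1)** With probability tending to one, for all $x\in S_X$, the map $\hat F_{n,j}(\cdot|x)$ is continuous on $\mathbb R$ and strictly increasing on $I_{j,\gamma}(x)$.

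**(H2)** $\sup_{x\in S_X,\,y\in\mathbb R}|\hat F_{n,j}(y|x)-F_j(y|x)|=o_{\mathbb P}(n^{-1/4})$.

**(H3)** For some $\delta_1,M_1>0$, with probability tending to one, $\hat F_{n,j}^-(u|\cdot)\in\mathcal C_{1+\delta_1,M_1}(S_X)$ for all $u\in[\gamma,1-\gamma]$.

Let $\mathbb B$ be the centered Gaussian process on $[0,1]^2$ with continuous paths and covariance $C(u_1\wedge v_1,u_2\wedge v_2)-C(\mathbf u)C(\mathbf v)$.

**Theorem 2.1.** *Under (2.1), (G1), (G2) and (H1)–(H3), for every $\gamma\in(0,1/2)$,*
$$
\sup_{\mathbf u\in[\gamma,1-\gamma]^2}n^{1/2}\,|\hat C_n(\mathbf u)-\hat C_n^{(or)}(\mathbf u)|=o_{\mathbb P}(1). \tag{2.2}
$$
*Furthermore, $n^{1/2}(\hat C_n-C)$ converges weakly in $\ell^\infty([\gamma,1-\gamma]^2)$ to*
$$
\mathbb C(\mathbf u)=\mathbb B(\mathbf u)-\dot C_1(\mathbf u)\,\mathbb B(u_1,1)-\dot C_2(\mathbf u)\,\mathbb B(1,u_2).
$$

Appendix A contains the proof.

## 3 Smoothed local linear estimators of the margins

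### 3.1 Definition of the estimator

Given kernels $K,L$ and bandwidths $h=h_n>0$ and $g=g_n>0$, put $\varphi_g(y,Y)=\int_{-\infty}^{(y-Y)/g}L(z)\,dz$. The estimator $\hat F_{n,j}(y|x)$ is the intercept $c_0$ of the minimizer of
$$
(c_0,c_1)\mapsto\sum_{i=1}^n\{\varphi_g(y,Y_{ij})-c_0-c_1(X_i-x)\}^2\,K\Big(\frac{X_i-x}{h}\Big). \tag{3.1}
$$

### 3.2 Weak convergence of the resulting copula estimator

**(G3)** The kernels are symmetric probability densities that vanish outside $(-1,1)$. The derivatives $K''$ and $L'$ exist on $\mathbb R$, are continuous, and have bounded variation.

**(G4)** For some $\alpha>0$,
$$
nh^8\to0,\quad ng^8\to0,\quad \frac{g^2}{h^{1+\alpha/2}}\to0,\quad \frac{nh^{3+\alpha}}{|\log h|}\to\infty,\quad \frac{nh^{1+\alpha}g}{|\log hg|}\to\infty .
$$

**Theorem 3.1.** *Under (G1), (G3) and (G4), the estimator defined by (3.1) satisfies (H1)–(H3). If (2.1) and (G2) hold as well, then so do the conclusions of Theorem 2.1.*

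Appendix B contains the proof.

### 3.3 Further comments

**Averaging rather than linearizing.** As in Portier and Segers (2018), we express the estimator through smooth random curves and bound a second-order Taylor remainder of $C$. The use of Hölder classes for such purposes goes back at least to Akritas and Van Keilegom (2001). The average height $\tau_j(t)$ of a curve is also present in earlier work: $n^{1/2}\{\tau_j(t)-t\}$ is essentially the process $\mathbb Z_{jn}$ of Neumeyer and Omelka (2023). There it is an additive perturbation, to be carried through the copula mapping.

What differs here is that $\tau_j$ serves as a change of scale in the oracle's *empirical* distribution function. Its distance from the identity never has to be expanded, and no rate is needed for $\hat G_{n,j}^-$. We do not address the expanding cubes or the dependent data that Neumeyer and Omelka treat under their own conditions.

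**Ties.** We make no assumption about ties among the $\hat U_{ij}$. They are controlled by the continuity of $\tau_j$.

**Conditions actually used.** Of (G1) and (G2), Appendix A needs only that $S_X$ is a bounded interval, that $f_j\le M$, and that $C$ is twice continuously differentiable on $(0,1)^2$. Appendix B does not need the third limit in (G4).

## Appendix A. Proof of Theorem 2.1

We rely on three classical results, all found in van der Vaart and Wellner (1996).

* *Bernstein's inequality.* If $S$ is a sum of independent centered variables bounded by $B$ in absolute value, then $\mathbb P(|S|>\lambda)\le2\exp\{-\lambda^2/(2\operatorname{Var}S+2B\lambda/3)\}$.
* *The Kolmogorov–Tikhomirov bound* (their Theorem 2.7.1). For $\eta\in(0,1]$, the class $\mathcal C_{1+\delta,M}(S_X)$ contains an $\eta$-net for the supremum norm with $\exp\{O(\eta^{-1/(1+\delta)})\}$ elements.
* *Donsker's theorem for distribution functions.* The empirical distribution function of an iid sample from $C$, centered and multiplied by $n^{1/2}$, converges weakly to $\mathbb B$ in $\ell^\infty([0,1]^2)$. In particular, univariate empirical distribution functions have uniform error $O_{\mathbb P}(n^{-1/2})$.

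For a pair $\mathbf a=(a_1,a_2)$ of measurable real functions on $S_X$, put $\|\mathbf a\|=\max_j\sup_x|a_j(x)|$ and
$$
H_n(\mathbf a)=\frac1n\sum_{i=1}^n\mathbb 1\{U_{i1}\le a_1(X_i),\ U_{i2}\le a_2(X_i)\},\qquad H(\mathbf a)=\int C(\mathbf a(x))f_X(x)\,dx,
$$
where $C$ is regarded as a distribution function on $\mathbb R^2$. By (2.1), $H(\mathbf a)$ is the expectation of $H_n(\mathbf a)$ for nonrandom $\mathbf a$. Let $Z_n=n^{1/2}(H_n-H)$. We identify numbers with constant functions. On constants, $H_n$ is thus the oracle's empirical distribution function, with margins $G_{n,1}$ and $G_{n,2}$.

The following lemma is a special case of the equicontinuity theorem of Dudley (1978). At the scale $n^{-1/4}$ his chaining argument needs only a fixed number of links, so we give it in full.

**Lemma A.1.** *Let $\theta\in(0,1)$. Let $\mathcal A$ be a class of pairs that contains, for each $\eta\in(0,1]$, an $\eta$-net with $\exp\{O(\eta^{-\theta})\}$ elements. Then*
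$$
\omega_n:=\sup\{|Z_n(\mathbf a)-Z_n(\mathbf a')|:\ \mathbf a,\mathbf a'\in\mathcal A,\ \|\mathbf a-\mathbf a'\|\le n^{-1/4}\}=o_{\mathbb P}(1).
$$

*Proof.* The $i$th indicators in $H_n(\mathbf a)$ and $H_n(\mathbf a')$ differ with probability at most $2\|\mathbf a-\mathbf a'\|$. If $0<s\le1/2$ and $\|\mathbf a-\mathbf a'\|\le3n^{-s}$, Bernstein's inequality therefore gives
$$
\mathbb P\{|Z_n(\mathbf a)-Z_n(\mathbf a')|>\lambda\}\le2\exp\{-\lambda^2n^s/(12+2\lambda)\}.
$$
So the maximum of $\exp\{o(n^s)\}$ such increments is $o_{\mathbb P}(1)$.

Fix $1/4=s_0<\dots<s_{m-1}=1/2<s_m$ with $\theta s_k<s_{k-1}$ for $k=1,\dots,m$. Let $\pi_k\mathbf a$ be a point nearest to $\mathbf a$ in the $n^{-s_k}$-net. Put $\eta=n^{-s_m}$ and $\mathbf a^\pm=\pi_m\mathbf a\pm(\eta,\eta)$. Taking $s=s_0$, $s=s_{k-1}$ and $s=1/2$ respectively, we see that
$$
Z_n(\pi_0\mathbf a)-Z_n(\pi_0\mathbf a'),\qquad Z_n(\pi_k\mathbf a)-Z_n(\pi_{k-1}\mathbf a),\qquad Z_n(\mathbf a^\pm)-Z_n(\pi_m\mathbf a)
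$$
are $o_{\mathbb P}(1)$, uniformly over the $\mathbf a,\mathbf a'$ in the supremum. Since $\mathbf a^-\le\mathbf a\le\mathbf a^+$ and $H(\mathbf a^+)-H(\mathbf a^-)\le4\eta$, monotonicity of $H_n$ and $H$ gives
$$
Z_n(\mathbf a^-)-4n^{1/2}\eta\le Z_n(\mathbf a)\le Z_n(\mathbf a^+)+4n^{1/2}\eta .
$$
As $n^{1/2}\eta\to0$ and $m$ is fixed, the triangle inequality completes the proof. ∎

**Preliminary step: the level curves.** Fix $\gamma$ and let $T=[\gamma/2,1-\gamma/2]$. There are constants $\varepsilon_n=o(n^{-1/4})$ such that, with probability tending to one, the following hold for $j=1,2$:

* $\sup|\hat F_{n,j}-F_j|\le\varepsilon_n$ and $\sup_{t\in[0,1]}|G_{n,j}(t)-t|\le\gamma/4$;
* the property in (H1) holds for $\gamma/4$, and the one in (H3) for $\gamma/2$;
* $U_{1j},\dots,U_{nj}$ are distinct, and $Y_{ij}=F_j^-(U_{ij}|X_i)$ for all $i$.

We work on this event, with $n$ so large that $\varepsilon_n<\gamma/4$ and $2\varepsilon_n\le n^{-1/4}$.

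Let $t\in T$. The function $\hat F_{n,j}(\cdot|x)$ is less than $t$ at and below the left endpoint of $I_{j,\gamma/4}(x)$, and greater than $t$ at and above the right endpoint. In between, it is continuous and strictly increasing. It therefore crosses level $t$ exactly once, at $\hat F^-_{n,j}(t|x)$, and this point is continuous in $t$. Setting $a_{j,t}(x)=F_j\{\hat F_{n,j}^-(t|x)\,|\,x\}$, we obtain
$$
\hat U_{ij}\le t\iff U_{ij}\le a_{j,t}(X_i),\qquad\quad \sup_x|a_{j,t}(x)-t|\le\varepsilon_n. \tag{A.1}
$$

Let $\mathcal A_j$ consist of the constants in $[0,1]$ and the functions $x\mapsto F_j\{q(x)|x\}$, with $q$ in the Hölder class of (H3). This nonrandom class contains $a_{j,t}$ for all $t\in T$. Since $F_j(\cdot|x)$ is $M$-Lipschitz, the Kolmogorov–Tikhomirov bound shows that Lemma A.1 applies to $\mathcal A=\mathcal A_1\times\mathcal A_2$.

**First step: replacing each curve by its average.** Define
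$$
\tau_j(t)=\int a_{j,t}(x)f_X(x)\,dx,\qquad t\in T.
$$
This function is continuous by dominated convergence. For $t_1,t_2\in T$, write $\mathbf a=(a_{1,t_1},a_{2,t_2})$ and $\boldsymbol\tau=(\tau_1(t_1),\tau_2(t_2))$. By (A.1), $\|\mathbf a-\boldsymbol\tau\|\le2\varepsilon_n$, and both $\mathbf a(x)$ and $\boldsymbol\tau$ lie in $[\gamma/4,1-\gamma/4]^2$. Let $\Lambda$ bound all $|\ddot C_{kl}|$ on that square.

Expand $C(\mathbf a(x))$ around $\boldsymbol\tau$ and integrate against $f_X$. The linear term vanishes because $\boldsymbol\tau$ is the mean of $\mathbf a$. Thus $|H(\mathbf a)-H(\boldsymbol\tau)|\le8\Lambda\varepsilon_n^2$, and
$$
|H_n(\mathbf a)-H_n(\boldsymbol\tau)|\le\rho_n:=8\Lambda\varepsilon_n^2+n^{-1/2}\omega_n=o_{\mathbb P}(n^{-1/2}). \tag{A.2}
$$
For the margins there is no remainder at all: $H(a_{1,t},1)=\tau_1(t)=H(\tau_1(t),1)$, and likewise for $j=2$. By (A.1) and the definition of $\omega_n$,
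$$
|\hat G_{n,j}(t)-G_{n,j}(\tau_j(t))|\le\rho_n,\qquad t\in T. \tag{A.3}
$$

**Second step: counting.** For $\mathbf u\in[\gamma,1-\gamma]^2$, take $t_j=\hat G_{n,j}^-(u_j)$ and $v_j=G_{n,j}^-(u_j)$. Because $|\hat U_{ij}-U_{ij}|\le\varepsilon_n<\gamma/4$, we have $\hat G_{n,j}(\gamma/2)<\gamma$ and $\hat G_{n,j}(1-\gamma/2)>1-\gamma$. Hence $\gamma/2<t_j\le1-\gamma/2$, and with $\mathbf a$ and $\boldsymbol\tau$ as above,
$$
\hat C_n(\mathbf u)=H_n(\mathbf a),\qquad \hat C_n^{(or)}(\mathbf u)=H_n(\mathbf v).
$$
For $\gamma/2\le s<t_j$, we have $\hat G_{n,j}(s)<u_j\le\hat G_{n,j}(t_j)$, so (A.3) yields
$$
G_{n,j}(\tau_j(s))-\rho_n<u_j\le G_{n,j}(\tau_j(t_j))+\rho_n.
$$
Let $s\uparrow t_j$. Since $\tau_j$ is continuous and the jumps of $G_{n,j}$ have size $1/n$, the number $G_{n,j}(\tau_j(t_j))$ lies within $\rho_n$ of the interval $[u_j,u_j+1/n]$. That interval contains $G_{n,j}(v_j)$.

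Moving one argument of $H_n$ changes its value by at most the fraction of observations passed in that coordinate. Therefore
$$
|H_n(\boldsymbol\tau)-H_n(\mathbf v)|\le\sum_{j=1}^2|G_{n,j}(\tau_j(t_j))-G_{n,j}(v_j)|\le2\rho_n+2/n .
$$
Together with (A.2), this gives
$$
\sup_{\mathbf u\in[\gamma,1-\gamma]^2}|\hat C_n(\mathbf u)-\hat C_n^{(or)}(\mathbf u)|\le3\rho_n+2/n,
$$
which proves (2.2).

**The limit process.** What remains is the well-known limit of the ordinary empirical copula (see, e.g., Segers, 2012). We recall the argument. From $|G_{n,1}(v_1)-u_1|\le1/n$ we get $n^{1/2}(v_1-u_1)=-Z_n(v_1,1)+o(1)$, and similarly for $v_2$. On constants, $Z_n$ converges weakly to the continuous process $\mathbb B$. Hence, uniformly on $[\gamma,1-\gamma]^2$, we have $\mathbf v-\mathbf u=O_{\mathbb P}(n^{-1/2})$ and
$$
\begin{aligned}
n^{1/2}\{\hat C_n^{(or)}(\mathbf u)-C(\mathbf u)\}&=Z_n(\mathbf v)+n^{1/2}\{C(\mathbf v)-C(\mathbf u)\}\\
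&=Z_n(\mathbf u)-\dot C_1(\mathbf u)Z_n(u_1,1)-\dot C_2(\mathbf u)Z_n(1,u_2)+o_{\mathbb P}(1).
\end{aligned}
$$
The continuous mapping theorem and (2.2) finish the proof. ∎

## Appendix B. Proof of Theorem 3.1

By Theorem 2.1, only (H1)–(H3) need proof. We drop the indices $n$ and $j$ from the margins. The symbol $\lesssim$ denotes inequality up to a nonrandom factor that does not depend on $n,i,x,y$. By (G4), for large $n$,
$$
h+g=o(n^{-1/8}),\qquad \min(nh^3,nhg)\ge h^{-\alpha}\ge n^{\alpha/8}. \tag{B.1}
$$
In particular, $h\ge n^{-1/3}$ and $g\ge n^{-1}$.

The treatment of the weights is standard; compare Nadaraya (1965) and Tsybakov (2009, Section 1.6). Like Portier and Segers, we obtain Hölder continuity by interpolating between first and second derivatives. The saving is that (H3) accepts any positive exponent, so a crude polynomial bound on the second derivatives is enough.

**Preliminary step: the weights.** Put $z_i=(X_i-x)/h$ and $p_k(x)=(nh)^{-1}\sum_iz_i^kK(z_i)$ for $k=0,1,2$. The empirical distribution function of the $X_i$ has uniform error $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(h)$. Hence, with probability tending to one, every window $[x-h,x+h]$ contains at most $3Mnh$ of the $X_i$. Integration by parts also gives $\sup_x|p_k-\mathbb Ep_k|=o_{\mathbb P}(1)$.

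Now $\mathbb Ep_k(x)=\int z^kK(z)f_X(x+hz)\,dz$. For small $h$ and all $x\in S_X$, the matrix $(\mathbb Ep_{k+l})_{k,l=0,1}$ dominates one of the two positive definite matrices $(b\int_Jz^{k+l}K(z)\,dz)_{k,l}$, where $J=(0,1)$ or $(-1,0)$. So, with probability tending to one, $p_0p_2-p_1^2$ exceeds a positive constant on $S_X$.

We condition from now on on covariates for which this bound and the window bound hold. Solving (3.1) gives
$$
\hat F(y|x)=\sum_iW_i(x)\varphi_g(y,Y_i),\qquad W_i=\frac{K(z_i)(p_2-p_1z_i)}{nh\,(p_0p_2-p_1^2)}.
$$
The weights satisfy $\sum_iW_i=1$ and $\sum_iW_iX_i=x$, and hence $\sum_iW_i'=0$ and $\sum_iW_i'X_i=1$. For $l=0,1,2$, we have $|p_k^{(l)}|\lesssim h^{-l}$, so that
$$
|W_i^{(l)}(x)|\lesssim\frac{\mathbb 1\{|X_i-x|\le h\}}{nh^{1+l}},\qquad\sum_i|W_i^{(l)}(x)|\lesssim h^{-l}. \tag{B.2}
$$

**First step: the bias.** Let
$$
F_g(y|x)=\mathbb E\{\varphi_g(y,Y)\mid X=x\}=\int F(y-gz|x)L(z)\,dz.
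$$
Its derivatives of order at most two are bounded by $M$. Moreover, $|\nabla(F_g-F)|\lesssim g$ and, by symmetry of $L$, $|F_g-F|\lesssim g^2$.

The conditional mean of $\hat F$ is $\mu(y|x)=\sum_iW_i(x)F_g(y|X_i)$. Put $r_i=F_g(y|X_i)-F_g(y|x)-(X_i-x)\partial_xF_g(y|x)$, which is $O(h^2)$ in the window. The identities for the weights give
$$
\begin{gathered}
\mu-F_g=\sum_iW_ir_i,\qquad\partial_x(\mu-F_g)=\sum_iW_i'r_i,\\
\partial_y(\mu-F_g)=\sum_iW_i\{\partial_yF_g(y|X_i)-\partial_yF_g(y|x)\}.
\end{gathered}
$$
By (B.2),
$$
|\mu-F|\lesssim h^2+g^2,\qquad|\nabla(\mu-F)|\lesssim h+g. \tag{B.3}
$$

**Second step: the random error.** Let $\xi=\hat F-\mu=\sum_iW_i\{\varphi_g(y,Y_i)-F_g(y|X_i)\}$. Write $\xi=\xi_+-\xi_-$ by splitting each weight into its positive and negative parts.

At a fixed point, each of $\xi_\pm$, $\partial_x\xi$ and $\partial_y\xi$ is a sum of independent centered terms. We have $|\partial_y\varphi_g|\lesssim1/g$ and $\mathbb E\{(\partial_y\varphi_g)^2\mid X\}\lesssim1/g$. By (B.2), the individual terms and the variance of the sum are therefore both $O(\sigma^2)$, where respectively
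$$
\sigma^2=(nh)^{-1},\qquad\sigma^2=(nh^3)^{-1},\qquad\sigma^2=(nhg)^{-1}.
$$
As $\sigma\log n\to0$, Bernstein's inequality shows that the sum exceeds $\sigma\log n$ in absolute value with probability at most $2\exp(-c\log^2n)$, for some $c>0$. With probability tending to one, the bound $\sigma\log n$ thus holds at all points of a given grid of polynomial size.

For $\xi_\pm$, take mesh $1/n$ in $x$. In $y$, take points $-\infty=y_0<\dots<y_n=\infty$ such that $\sum_iF_g(y_k|X_i)=k$. In $x$, the function $\xi_\pm$ has Lipschitz constant $O(1/h)$. In $y$, it is a nondecreasing function minus its mean, and that mean increases by $O(1/(nh))$ between consecutive grid points. Passing from the grid to all of $\mathbb R\times S_X$ therefore costs $O(1/(nh))$. With (B.1) and (B.3),
$$
\sup|\hat F-F|\lesssim h^2+g^2+n^{-1/3}\log n=o(n^{-1/4})
$$
with probability tending to one. This is (H2).

**Third step: the quantile curves.** Fix $\gamma$. The functions $F(y|\cdot)$ are $M$-Lipschitz on a bounded interval, so their limits as $y\to\pm\infty$ are uniform in $x$. Choose $R$ such that $I_{\gamma/2}(x)\subset(-R,R)$ for all $x$, and let $D=(-R,R)\times S_X$.

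By (B.2), all second derivatives of $\hat F$ and $\mu$ are $O(h^{-2}+g^{-2})=O(n^2)$. Apply the second step to $\nabla\xi$ on a grid of mesh $n^{-3}$ in $D$, and use (B.1) and (B.3). For $e=\hat F-F$, we obtain, with probability tending to one,
$$
\sup_D|\nabla e|\lesssim n^{-\alpha/16}\log n+n^{-1/8}\lesssim n^{-\beta},\qquad\beta=\min(\alpha,1)/20 .
$$
For large $n$, it follows that $\partial_y\hat F\ge b_{\gamma/2}/2$ on $I_{\gamma/2}(x)$ for all $x$. As $\hat F$ is continuous, (H1) holds. Next, for $w,w'\in D$,
$$
|\nabla e(w)-\nabla e(w')|\lesssim\min(n^{-\beta},\,n^2|w-w'|)\le|w-w'|^{\delta_1},\qquad\delta_1=\frac{\beta}{2+\beta},
$$
because $\min(A,B)\le A^{1-\delta_1}B^{\delta_1}$. Since $\nabla F$ is bounded and Lipschitz, $\nabla\hat F$ is bounded and $\delta_1$-Hölder on $D$, with constants that do not depend on $n$.

Let $u\in[\gamma,1-\gamma]$. The crossing argument preceding (A.1) uses only (H1) and (H2). It shows that $q(x)=\hat F^-(u|x)$ is the unique solution of $\hat F(y|x)=u$ and lies in $I_{\gamma/2}(x)$. By the implicit function theorem,
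$$
q'(x)=-\frac{\partial_x\hat F}{\partial_y\hat F}\{q(x)|x\}.
$$
Thus $|q|\le R$ and $q'$ is bounded, so $q$ is Lipschitz. The same formula then shows that $q'$ is $\delta_1$-Hölder. None of the constants depends on $u$, $n$ or the sample, which proves (H3). ∎
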